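# Every Confounder Costs Its Correlation: Caption Length and the Group Robustness of Frozen Foundation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for group robustness, including Prompting for Robustness (PfR), train a head on a frozen contrastive encoder. That encoder learned from captions that describe only part of each image. We ask how much a caption must say before a perfectly pretrained encoder is guaranteed to retain a robust classifier. For arbitrary image distributions, we determine exactly the worst-case factor by which freezing inflates group-balanced error, and we show that a zero-shot rule attains it. With many conditionally independent confounders, this factor has a sharp threshold: captions must mention $D=\sum_i\rho_i$ of them, where $\rho_i$ measures the correlation of confounder $i$ with the label. The transition window has width $O(D^{1/3})$. Above it, two prompt vectors are asymptotically Bayes-optimal. Below it, a nearly noiseless task can leave every head at chance on its worst group, although prompts recover all confounders almost perfectly.

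## 1. Introduction

A label is seldom correlated with just one irrelevant attribute. Background, lighting and nearby objects may all predict it, and suppressing one shortcut can strengthen another (Li et al., 2023). A popular remedy is to freeze a foundation model and fit a group-aware head.

Setlur et al. (2024) found that such models recognize confounders well even when they misclassify labels. Their method, PfR, annotates confounders by prompting and then runs group DRO. It nearly matches group DRO with true annotations. However, both methods use the same frozen features, so the comparison cannot reveal what pretraining has already discarded.

Their theoretical model suggests a source of such loss: each caption names the label or the confounder, never both. They analyze one confounder and a two-dimensional linear encoder. We allow many confounders and remove every capacity restriction, so that only the brevity of the captions remains. *How long must captions be for freezing the encoder to be harmless?*

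One might expect short captions to suffice, since every attribute is mentioned infinitely often. One might instead expect complete captions to be necessary, since a group is a conjunction of all attributes. For group-balanced error, the answer lies in between. A confounder that agrees with the label with probability $p$ costs $2p-1$ mentions per caption. At $p=0.95$, captions must name 90% of the confounders. At $p=0.55$, they must name 10%.

The paper makes three contributions. First, we give an exact formula for the price of freezing, valid for any joint law of a binary label and its confounders (Sec. 3). Second, we locate the threshold for conditionally independent confounders. For equal correlations we also find the exact order of the window and the exact exponent below it (Sec. 4). Third, we show that below the threshold the first stage of PfR can succeed while no second stage can (Sec. 5).

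## 2. Problem setup

**Groups and images.** The label is $y\in\{\pm1\}$, and the confounders $c=(c_1,\dots,c_m)$ take values in finite sets. A group $g=(y,c)$ has pretraining proportion $\pi(g)>0$. An *image model* $P=(P_g)$ assigns an arbitrary image distribution to each group.

Our running example is the *symmetric model*, the $m$-confounder version of the label–confounder law of Setlur et al. Here $y$ is uniform and, independently for each $i$, $c_i=y$ with probability $p_i\in(1/2,1)$ and $c_i=-y$ otherwise.

**Captions.** A caption of length $k\le m$ is $t=(y,T,c_T)$, where $T$ is a uniform $k$-subset of $[m]$ drawn independently of the image and its group. Let $Q$ be the law of the image–caption pair, and write $q$ for caption probabilities.

**Ideal encoders.** Pretraining minimizes the spectral contrastive loss

$$-2\,\mathbb E_{(x,t)\sim Q}\,\phi(x)^\top\omega(t)+\mathbb E_{x\sim Q}\mathbb E_{t\sim Q}\big(\phi(x)^\top\omega(t)\big)^2 .$$

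Completing the square shows that, with unrestricted encoders of sufficient dimension, every minimizer satisfies

$$\phi(x)^\top\omega(t)=q(t\mid x)/q(t)\tag{1}$$

almost everywhere (cf. Zhang et al., 2023). We call a minimizer *ideal* if $\phi(x)$ also lies in the span of the text embeddings. This removes only components that the loss cannot see. For an ideal encoder, $\phi(x)$ and $q(\cdot\mid x)$ determine each other.

**The price of freezing.** For a possibly randomized classifier $f$, let

$$\mathrm{err}^{\rm wg}(f)=\max_gP_g(f(x)\ne y),\qquad \mathrm{err}^{\rm sum}(f)=\sum_gP_g(f(x)\ne y).$$

The sum bounds the worst-group error, and it equals the group-balanced error times the number of groups. Let $\mathrm{OPT}(P)=\min_f\mathrm{err}^{\rm sum}(f)$. A *head* is any possibly randomized function $\psi$ of $\phi(x)$. The *price* $\Pi_k$ is the least constant such that

$$\inf_\psi\ \mathrm{err}^{\rm sum}(\psi\circ\phi)\le\Pi_k\cdot\mathrm{OPT}(P)\quad\text{for every image model }P.$$

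The head may depend on $P$, so it may use unlimited group-labeled data.

**Captions that omit the label.** A caption could instead name a uniform $k$-subset of all $m+1$ attributes. For $m=k=1$ this is the scheme of Setlur et al. The span of its caption indicators lies between our spans for lengths $k-1$ and $k$. Its price therefore lies between $\Pi_k$ and $\Pi_{k-1}$, and it has the same threshold.

## 3. Zero-shot robustness of ideal encoders

A function of $c$ has *degree at most $k$* if it is a sum of functions of at most $k$ coordinates. Define

$$V_k(y)=\{\,c\mapsto\pi(y,c)F(c):\deg F\le k\,\},$$

$$\kappa_y=\min\{\kappa:\text{ some }w\in V_k(y)\text{ has }1\le w\le\kappa\}.$$

The space $V_k(y)$ consists of the group weightings that signed combinations of prompts can produce. The number $\kappa_y$ measures how nearly equal those weights can be made. Put $K=\sqrt{\kappa_+\kappa_-}$.

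> **Algorithm 1: Balanced prompting**
>
> **Input:** ideal encoders $\phi,\omega$ and group proportions $\pi$.
>
> **Stage I: Build one prompt vector per class.**
> - Choose $w_y=\pi(y,\cdot)F_y\in V_k(y)$ with $\kappa_y^{-1/2}\le w_y\le\kappa_y^{1/2}$.
> - Write $F_y(c)=\sum_{|T|=k}\beta(y,T,c_T)$.
> - Set $\bar\omega_y=\binom mk\sum_t\beta(t)q(t)\omega(t)$, summing over captions with label $y$.
>
> **Stage II: Classify.**
> - Compute $S_y=\phi(x)^\top\bar\omega_y$.
> - Output $y$ with probability proportional to $S_y\,(KS_y-S_{-y})_+$. If both quantities vanish, output either label.

**Theorem 3.1 (exact price).** *For every $\pi$ and $k$,*

$$\Pi_k=\frac{1+\sqrt{\kappa_+\kappa_-}}2 .$$

*For every image model, Algorithm 1 has $\mathrm{err}^{\rm sum}\le\Pi_k\,\mathrm{OPT}(P)$. The deterministic rule $\arg\max_yS_y$ satisfies the same bound with factor $2\Pi_k-1$.*

The proof is in Appendix A. Algorithm 1 uses no downstream images, and its coefficients depend only on $\pi$ and $k$. Thus neither group labels nor more expressive heads improve the worst-case guarantee.

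## 4. Theoretical analysis of caption length

**Setup.** Suppose now that the confounders are independent given $y$, with laws $\pi_i(\cdot\mid y)$. For $k\ge1$, caption frequencies then determine $\pi$. Define

$$\rho_{y,i}=\frac{\max\pi_i(\cdot\mid y)-\min\pi_i(\cdot\mid y)}{\max\pi_i(\cdot\mid y)+\min\pi_i(\cdot\mid y)},\qquad D=\max_y\sum_{i=1}^m\rho_{y,i}.$$

In the symmetric model, $\rho_{y,i}=2p_i-1=\mathbb E[yc_i]$.

### 4.1. Main result and intuition

**Theorem 4.1 (threshold).** *If $k>D$, then*

$$\Pi_k\le\Big[1-\exp\Big(-\tfrac45\,\frac{(k-D)^{3/2}}{\sqrt k}\Big)\Big]^{-1}.$$

*If $k<D$, then*

$$\Pi_k\ge\tfrac12\exp\Big(\tfrac23\,\frac{(D-k)^{3/2}}{\sqrt D}\Big).$$

The proof is in Appendix B. As $D\to\infty$, the price tends to $1$ when $(k-D)/D^{1/3}\to+\infty$, and to infinity when this ratio tends to $-\infty$. The number of confounders and their alphabets enter only through $D$.

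**Intuition.** Consider the symmetric model, and let $a_i=(1-p_i)/p_i$. A conflict between $c_i$ and $y$ multiplies a group's frequency by $a_i$. The function

$$B_i(\xi)=\frac{a_i+\xi}{1+a_i\xi}$$

moves from this factor at $\xi=0$ to the balanced weight $1$ at $\xi=1$. For each group, multiply the $B_i$ over its conflicts. The Taylor coefficients of this product sum to one, and captions of length $k$ can realize the coefficients up to order $k$.

Each $B_i$ is an all-pass filter that delays slow signals by $B_i'(1)=2p_i-1$. For the rarest group, the coefficients are therefore negligible until about order $D$. The proof shows that no other combination of prompts reaches this group sooner.

### 4.2. Exact behavior below the threshold

**Theorem 4.2 (window and exponent).** *In the symmetric model, let all $p_i$ equal a fixed $p$. Put $\rho=2p-1$, and let $m\to\infty$ with $k=k(m)$.*

1. *The price $\Pi_k$ stays bounded if and only if $k\ge\rho m-O(m^{1/3})$.*
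2. *If $k/m\to\alpha\in(0,\rho)$, then*

$$\frac{\log\Pi_k}m\to I(\alpha)=2\operatorname{artanh}(\rho z)-2\alpha\operatorname{artanh}z,\qquad z=\sqrt{\frac{\rho-\alpha}{\rho(1-\alpha\rho)}} .$$

The proof is in Appendix C.

## 5. Consequences for Prompting for Robustness

Suppose some classifier has group errors summing to $\varepsilon$. Above the threshold window, Algorithm 1 has worst-group error at most $(1+o(1))\varepsilon$. Below it, this guarantee fails completely, and the failure has the pattern that Setlur et al. observed.

For binary $c_i$, define the *confounder prompt* as $\sum_t c_i(t)q(t)\omega(t)$, summed over captions that mention $c_i$. By (1), its score is $\frac km\mathbb E_Q[c_i\mid x]$. We predict $c_i$ by the sign of this score.

**Theorem 5.1 (accurate confounders, lost labels).** *In the symmetric model, let $1\le k<D$ and $\eta=\exp\big(-\tfrac23(D-k)^{3/2}/\sqrt D\big)$. There is an image model in which:*

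1. *$\mathrm{OPT}(P)\le4\eta$.*
2. *The probability that any of the $m$ confounder prompts errs, summed over all groups, is at most $2\eta$.*
3. *Every head on an ideal encoder has $\mathrm{err}^{\rm wg}\ge\frac12-\eta$.*

In the construction, a waterbird in an entirely land-like context receives exactly the embedding of a typical landbird. The embedding describes the context correctly, so PfR recovers the groups. PfR and oracle group DRO nevertheless both fail, because no head can separate the two images.

One could instead assume only that the best classifier has small *worst-group* error. Under that weaker assumption, even nearly complete captions are insufficient.

**Proposition 5.2.** *In the symmetric model with all $p_i=p$, let $k<m$ and $\eta=((1-p)/p)^{(m-k)/2}$. There is an image model in which some classifier has $\mathrm{err}^{\rm wg}\le2\eta$, while every head has $\mathrm{err}^{\rm wg}\ge\frac12-\eta$.*

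Both proofs are in Appendix D.

## 6. Related Work

**Group robustness of frozen models.** Kirichenko et al. (2023) retrain the last layer on balanced data. Zhu et al. (2025) derive group-balanced rules from the full group posterior, which corresponds to $k=m$ here. Chuang et al. (2023) and Adila et al. (2024) debias zero-shot models by linear operations involving prompt embeddings. Algorithm 1 shares that idea, and Theorem 3.1 identifies its worst-case optimal form. Sarridis et al. (2026) report that scaling alone does not remove bias from vision–language models.

**Theory of multimodal pretraining.** The closest analyses are Setlur et al. (2024) and Xue et al. (2024), the latter showing that richer captions improve robustness. Both use linear encoders and specific feature distributions. Cai et al. (2025) study identifiability when a fixed set of variables is omitted or perturbed in the text, whereas every variable here is mentioned truthfully. Oko et al. (2025) and Mehta and Harchaoui (2025) treat general encoders. Their zero-shot guarantees assume, or pay for departures from, conditional independence and well-matched prompts. To our knowledge, no earlier work gives an exact price over all image distributions and heads, or a matching caption-length threshold.

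**Weighted approximation.** That weighted polynomials live on a restricted range is a classical principle (Mhaskar and Saff, 1985). The duality between low-degree approximation and matching marginals appears in Bogdanov et al. (2016). Eskenazis and Ivanisvili (2020) combine complex analysis with duality on the cube, and our analytic discs are motivated by Lempert (1981). The cube-root edge behavior used in Appendix C is known for Meixner polynomials and powers of a Blaschke factor (Johansson, 2000; Szehr and Zarouf, 2020). We rederive the estimates we need.

## 7. Conclusion and Limitations

Caption length limits the group robustness of an ideal contrastive encoder. For conditionally independent confounders, the required length is the sum of their correlations with the label. At every length, zero-shot prompting matches the best supervised head in the worst case.

These are population results. The prompt coefficients can be very large, and we give no finite-sample guarantee. The lower bounds are worst-case and can be driven by extremely rare groups. Particular image models can be much easier: if the image determines $c$ exactly, then $k=1$ loses nothing. Real encoders may also retain information that their loss does not require. The threshold for dependent confounders remains open, although Theorem 3.1 reduces it to two linear programs.

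## Impact Statement

Accurate attribute prediction does not certify that a frozen model can serve rare intersectional groups. Audits should test label prediction on those groups directly.

## A. The exact price of freezing

**Upper bound in Theorem 3.1.** Let $\ell_g$ be the density of $P_g$ with respect to the image marginal of $Q$, so that $Q(g\mid x)=\pi(g)\ell_g(x)$. Put $X_y=\sum_c\ell_{y,c}(x)$. Predicting $y$ at $x$ contributes $X_{-y}$ to the summed error. Hence $\mathrm{OPT}(P)=\mathbb E_Q\min(X_+,X_-)$.

By (1), $S_y=\sum_cw_y(c)\ell_{y,c}(x)$. Therefore

$$\kappa_y^{-1/2}X_y\le S_y\le\kappa_y^{1/2}X_y.\tag{2}$$

If $S_y\ge S_{-y}$, then $X_{-y}\le KX_y$. This proves the claim for the deterministic rule, with factor $K$.

Now consider Algorithm 1. If $S_y\ge KS_{-y}$ for some $y$, then $X_y\ge X_{-y}$ and the algorithm makes a Bayes decision.

Otherwise, both numbers $R_y=KS_y/S_{-y}$ exceed $1$, and $R_+R_-=K^2$. The algorithm outputs $y$ with probability $(R_y-1)/(R_++R_--2)$. Suppose $X_+\ge X_-$, the other case being symmetric. By (2), $X_+\le R_+X_-$. The expected cost divided by $X_-$ is therefore at most

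$$1+\frac{(R_+-1)(R_--1)}{R_++R_--2}=\frac{K^2-1}{R_++R_--2}\le\frac{K^2-1}{2K-2}=\frac{K+1}2 .$$

Integrating over $x$ gives the bound.

**Lower bound.** For an image with positive probability, call $(P_g(\{x\}))_g$ its *likelihood vector*. We use the following fact.

> (∗) Rescaling a likelihood vector, or changing its class-$y$ part by a vector orthogonal to $V_k(y)$, does not change the caption posterior. Two images related in this way have the same ideal embedding.

This holds because, for a caption $t$ with label $y$, $Q(x,t)$ is the inner product of the class-$y$ part with an element of $V_k(y)$.

Linear programming duality gives

$$\kappa_y=\max\{\|U\|_1:\ U,L\ge0,\ \|L\|_1=1,\ U-L\perp V_k(y)\}.$$

Rescale an optimal pair so that $\|U_y\|_1=\kappa_y^{1/2}$ and $\|L_y\|_1=\kappa_y^{-1/2}$.

For $v=\pm1$, create an image $x_v$ whose likelihood vector is $\varepsilon\kappa_{-v}^{1/2}U_v$ on class $v$ and $\varepsilon\kappa_{-v}^{1/2}L_{-v}$ on class $-v$. Take $\varepsilon>0$ small, and assign each group's remaining probability to an image unique to that group.

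The likelihoods of $x_v$ sum to $\varepsilon K$ on class $v$ and to $\varepsilon$ on class $-v$. Thus $\mathrm{OPT}(P)=2\varepsilon$. By (∗), $\phi(x_+)=\phi(x_-)$, so every head has summed error at least $\varepsilon(K+1)$. Hence $\Pi_k\ge(K+1)/2$. ∎

## B. The caption-length threshold

**Reduction to the cube.** Fix $y$, write $\rho_i=\rho_{y,i}$, and let $a_i=(1-\rho_i)/(1+\rho_i)\in(0,1]$. This is the ratio of the smallest to the largest value of $\pi_i(\cdot\mid y)$. For $d\in\{0,1\}^m$, put $a^d=\prod_ia_i^{d_i}$, and let

$$V_k=\{d\mapsto a^dF(d):\deg F\le k\}.$$

Equivalently, $V_k$ is spanned by tensor products in which at least $m-k$ factors equal their respective $(1,a_i)$. Define $\kappa$ from $V_k$ as in Sec. 3. We claim that $\kappa_y=\kappa$.

Substituting a most likely value of $c_i$ for $d_i=0$, and a least likely value for $d_i=1$, gives $\kappa\le\kappa_y$.

Conversely, suppose $a^{-d}\le F(d)\le\kappa a^{-d}$. Given $c$, draw independent bits $d_i$, each with law depending only on $c_i$, such that

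$$\mathbb E\,a_i^{-d_i}=\frac{\max\pi_i(\cdot\mid y)}{\pi_i(c_i\mid y)}\in[1,1/a_i].$$

The function $c\mapsto\mathbb EF(d)$ has degree at most $k$. Taking expectations in the inequalities for $F$ gives $\kappa_y\le\kappa$.

In the symmetric model, $d_i$ is simply the indicator that $c_i\ne y$.

**Lemma B.1 (balancing all groups).** *For every $s>0$, some $w\in V_k$ satisfies*

$$\|1-w\|_\infty\le\exp\Big(\sum_i\operatorname{arsinh}(\rho_i\sinh s)-(k+1)s\Big).$$

*Proof.* Put $\tau=e^{-s}$ and $u_i=e^{-v_i}$, where $\sinh v_i=\rho_i\sinh s$. Define

$$\Lambda_i(\xi)=\Big(\frac{u_i-\zeta}{1-u_i\zeta},\ \frac{u_i+\zeta}{1+u_i\zeta}\Big),\qquad\zeta=\frac{\xi-\tau}{1-\tau\xi}.$$

If $u_i=1$, both entries are the constant $1$. The entries are holomorphic near the closed unit disc, have real Taylor coefficients, and have modulus one on the circle.

We have $\Lambda_i(\tau)=(u_i,u_i)$. At $\xi=0$, the ratio of the second entry to the first is

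$$\frac{(u_i-\tau)(1+u_i\tau)}{(u_i+\tau)(1-u_i\tau)}=\frac{\sinh s-\sinh v_i}{\sinh s+\sinh v_i}=a_i .$$

Expand $\Lambda(\xi)=\bigotimes_i\Lambda_i(\xi)=\sum_nW_n\xi^n$. For $n\le k$, each term of $W_n$ has at least $m-k$ factors $\Lambda_i(0)\propto(1,a_i)$. Hence $W_n\in V_k$.

The Poisson integral at $\tau$ of the boundary function $\xi^{-k-1}\Lambda(\xi)$ is $\sum_nW_n\tau^{|n-k-1|}$, and it has sup norm at most $1$. Multiplying by $\tau^{k+1}$ gives

$$\Big\|\Lambda(\tau)-\sum_{n\le k}(\tau^n-\tau^{2k+2-n})W_n\Big\|_\infty\le\tau^{k+1}.$$

Every entry of $\Lambda(\tau)$ equals $\prod_iu_i$. Dividing by this number finishes the proof. ∎

**Lemma B.2 (the rarest group).** *Let $B_i(\xi)=(a_i+\xi)/(1+a_i\xi)$. For $w\in V_k$ and $0<\tau<1$,*

$$|w(\mathbf 1)|\le\tau^{-k}\prod_iB_i(\tau)\cdot\|w\|_\infty .$$

*Proof.* Define

$$A_i(\xi)=\frac{\big(a_i(\xi-\tau)(1-\tau\xi),\ \ \tau(1+a_i\xi)^2\big)}{(a_i+\tau)(1+a_i\tau)} .$$

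On the unit circle $\|A_i(\xi)\|_1=1$, because

$$a_i|1-\tau\xi|^2+\tau|1+a_i\xi|^2=(a_i+\tau)(1+a_i\tau).$$

Moreover, $A_i(0)\cdot(1,a_i)=0$ and $A_i(\tau)=(0,\tau/B_i(\tau))$.

The polynomial $\Phi(\xi)=\big(\bigotimes_iA_i(\xi)\big)\cdot w$ is thus bounded by $\|w\|_\infty$ on the circle and vanishes to order at least $m-k$ at zero. The maximum principle gives $|\Phi(\tau)|\le\tau^{m-k}\|w\|_\infty$. Finally, $\Phi(\tau)=w(\mathbf 1)\,\tau^m/\prod_iB_i(\tau)$. ∎

**Proof of Theorem 4.1.** Let $k>D$ and $s=\sqrt{(k-D)/k}\le1$. We have $\operatorname{arsinh}(\rho_i\sinh s)\le\rho_i(s+s^3/5)$ and $Ds^2\le k-D$. For each class, Lemma B.1 therefore gives $w\in V_k$ with

$$\|1-w\|_\infty\le E:=\exp\big(-\tfrac45(k-D)^{3/2}/\sqrt k\big).\tag{3}$$

Thus $\kappa_\pm\le(1+E)/(1-E)$, and Theorem 3.1 yields $\Pi_k\le1/(1-E)$.

Now let $k<D$, and take a class attaining $D$. For $s>0$,

$$-\log B_i(e^{-s})=2\operatorname{artanh}\big(\rho_i\tanh(s/2)\big)\ge\rho_i(s-s^3/12).$$

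Lemma B.2 with $\tau=e^{-s}$ and $s=2\sqrt{(D-k)/D}$ gives

$$|w(\mathbf 1)|\le\exp\big(-\tfrac43(D-k)^{3/2}/\sqrt D\big)\,\|w\|_\infty\qquad(w\in V_k).\tag{4}$$

For this class, $\kappa_y$ is at least the reciprocal of the exponential factor. For the other class, $\kappa_{-y}\ge1$. Theorem 3.1 completes the proof. ∎

## C. The window and the exponent

We prove Theorem 4.2. Here all $a_i=a\in(0,1)$, all $B_i=B$, and $\Pi_k=(1+\kappa)/2$.

For $0<\alpha\le\rho$, substituting $z=(1-\tau)/(1+\tau)$ and differentiating shows that

$$I(\alpha)=\max_{0<\tau\le1}\big(\alpha\log\tau-\log B(\tau)\big).\tag{5}$$

The maximizer is $\tau=e^{-s(\alpha)}$, where $s(\alpha)\ge0$ solves

$$2a\cosh s(\alpha)=(1-a^2)/\alpha-1-a^2.$$

The function $s$ is decreasing, and $I'=-s$.

Lemma B.2 and (5) give the lower bound in part 2. Theorem 4.1 gives the "only if" in part 1. For the upper bounds we use functions $a^jF(j)$ of $j=\sum_id_i$, where $F$ is a polynomial of degree at most $k$. These belong to $V_k$. We may assume that $k$ is large.

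**Step 1: a positive plateau.** Let $m_0=\lfloor(k-k^{1/3})/\rho\rfloor$, so that $m_0\ge k+1$. Apply (3) with $m_0$ coordinates and average over coordinate permutations. This gives a univariate $F$ of degree at most $k$ with

$$\max_{j\in\{0,\dots,m_0\}}|1-a^jF(j)|\le e^{-4/5}<\tfrac12 .$$

Choose $F$ to minimize this maximum. By the Chebyshev alternation theorem on a finite set, the error either vanishes identically there or alternates in sign at $k+2$ points. In either case, $F$ interpolates $z\mapsto a^{-z}$ at $k+1$ distinct real points of $[0,m_0]$.

All derivatives of $a^{-z}$ are positive, so all its divided differences are positive. Newton's interpolation formula and its remainder then give $0<F(z)<a^{-z}$ for $z>m_0$. Thus $w_0(j)=a^jF(j)$ lies in $[\frac12,\frac32]$ for $j\le m_0$, and in $(0,1)$ for $j>m_0$.

If $m_0\ge m$, then $\kappa\le3$ and we are done. Assume from now on that $m_0<m$.

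**Step 2: adding a tail.** Let $M_i(j)$ be the coefficient of $\xi^i$ in $B(\xi)^j$. Since $B^j=a^j\exp(j\log(B/a))$ and $\log(B/a)$ vanishes at zero, $M_i(j)$ is $a^j$ times a polynomial in $j$ of degree at most $i$. Set

$$n=\lfloor\rho m_0\rfloor,\qquad H=\max_{0\le j\le m}|M_n(j)|,\qquad h=\min_{m_0<j\le m}M_n(j).$$

Then $0\le k-n=O(k^{1/3})$. Also $H\le1$, because $|B|=1$ on the circle.

Step 3 shows that $h>0$. Given this, $4Hw_0+M_n\in V_k$ takes values in $[H,7H]$ for $j\le m_0$, and in $[h,5H]$ for $m_0<j\le m$. Hence

$$\kappa\le7H/h.\tag{6}$$

**Step 3: the exponent.** Fix $j\in(m_0,m]$, so that $n\le\rho j$, and put $Y_i=iM_i(j)$. Comparing coefficients in

$$(a+\xi)(1+a\xi)(B^j)'=j(1-a^2)B^j$$

gives

$$Y_{i+1}+Y_{i-1}=2\cosh\big(s(i/j)\big)\,Y_i\qquad(1\le i<n),$$

with $Y_0=0$ and $Y_1=j(1-a^2)a^{j-1}$. Since $s$ is decreasing, induction gives $Y_{i+1}\ge e^{s(i/j)}Y_i>0$. Consequently,

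$$\log\frac{Y_n}{Y_1}\ge\sum_{i=1}^{n-1}s(i/j)\ge j\int_{1/j}^{n/j}s(\alpha)\,d\alpha=jI(1/j)-jI(n/j).$$

Take $\tau=a/j$ in (5) and use $B(a/j)\le a(1+1/j)$. This gives $Y_1e^{jI(1/j)}\ge(1-a^2)/e$. Formula (5) also shows that $jI(n/j)$ is nondecreasing in $j$. Therefore

$$h\ge\frac{1-a^2}{en}\,e^{-mI(n/m)} .$$

By (6), $\log\kappa\le mI(n/m)+O(\log m)$. If $k/m\to\alpha$, then $n/m\to\alpha$, which proves part 2.

**Step 4: the window.** Since $\kappa$ is nonincreasing in $k$, it suffices to treat $|k-\rho m|=O(m^{1/3})$. Write $B(e^{i\theta})=e^{i\vartheta(\theta)}$ with $\vartheta(0)=0$. Then

$$M_n(j)=\frac1\pi\int_0^\pi\cos\big(j\vartheta(\theta)-n\theta\big)\,d\theta,\qquad\vartheta'(\theta)=\frac{1-a^2}{1+a^2+2a\cos\theta}.$$

We use van der Corput's lemma (Stein, 1993, Ch. VIII). If a smooth real phase satisfies $|\varphi^{(r)}|\ge\lambda$ on an interval, with $\varphi'$ monotone when $r=1$, then $|\int e^{i\varphi}|\le C_r\lambda^{-1/r}$ over that interval.

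On $[0,\pi]$, $\vartheta'$ increases from $\rho$ to $1/\rho$. Its derivative vanishes only at the endpoints, where $\vartheta'''\ne0$. Splitting $[0,\pi]$ into three fixed intervals gives $M_n(j)=O(j^{-1/3})$. When $j\le\rho n/2$, the case $r=1$ gives $M_n(j)=O(1/n)$. Together these show that $H=O(m^{-1/3})$.

Now let $m_0<j\le m$. Expand $\vartheta(\theta)=\rho\theta+\gamma\theta^3/3+O(\theta^5)$, where $\gamma>0$, and substitute $\theta=z(\gamma j)^{-1/3}$. On any fixed interval $[0,R]$, the phase is $\mu z+z^3/3+o(1)$, where

$$\mu=(\rho j-n)(\gamma j)^{-1/3}$$

lies in a fixed compact subset of $[0,\infty)$. For $z\ge R$ and large $m$, the derivative of the phase is increasing and at least $R^2/2$. That range contributes $O(R^{-2})$ to the integral in $z$.

Letting $m\to\infty$ and then $R\to\infty$ gives, uniformly in $j$,

$$(\gamma j)^{1/3}M_n(j)=\frac1\pi\int_0^\infty\cos(\mu z+z^3/3)\,dz+o(1)=\mathrm{Ai}(\mu)+o(1).$$

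The Airy function is continuous and positive on $[0,\infty)$, so $h=\Omega(m^{-1/3})$. By (6), $\kappa=O(1)$, which proves part 1. ∎

## D. Worst-group lower bounds

**Proof of Theorem 5.1.** Index each class by its conflict pattern $d$, and let $e_d$ be the unit vector at $d$. By (4) and Hahn–Banach, there is a real vector $\nu$ with $\|\nu\|_1\le\eta^2$ and $w(\mathbf 1)=\nu\cdot w$ for all $w\in V_k$. Splitting $\nu=\nu^+-\nu^-$ into positive and negative parts gives

$$e_{\mathbf 1}+\nu^--\nu^+\perp V_k .$$

For each $v=\pm1$, create two images with the following likelihood vectors, divided by $Z=1+2\eta$.

| Image | Class $v$ | Class $-v$ |
|---|---|---|
| $x_v^{\rm rare}$ | $e_{\mathbf 1}+\nu^-$ | $\eta\,e_{\mathbf 0}$ |
| $x_v^{\rm common}$ | $\nu^+/\eta$ | $e_{\mathbf 0}$ |

Before division by $Z$, a group with pattern $d$ assigns these four images total mass at most $1+\eta+|\nu(d)|/\eta\le Z$. Assign its remaining probability to an image unique to that group. By (∗),

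$$\phi(x_v^{\rm rare})=\phi(x_v^{\rm common}).$$

*Part 1.* Predict $v$ on $x_v^{\rm rare}$, predict $-v$ on $x_v^{\rm common}$, and label the remaining images correctly. Each of the four special images contributes at most $\eta$ to the summed error.

*Part 2.* The groups $(v,d=\mathbf 1)$ and $(-v,d=\mathbf 0)$ both have every confounder equal to $-v$. The second has maximal pretraining proportion, and $\|\nu^+/\eta\|_1\le\eta$. Its posterior at $x_v^{\rm common}$ is therefore at least $1/(1+\eta)>1/2$.

Hence every confounder prompt outputs $-v$ at $x_v^{\rm common}$, and so also at $x_v^{\rm rare}$. The prompts are correct on images unique to a group. Errors can come only from the $\nu^\pm$ terms, whose total mass over both values of $v$ is at most $2\|\nu\|_1/\eta\le2\eta$.

*Part 3.* Group $(v,d=\mathbf 1)$ produces $x_v^{\rm rare}$ with probability at least $1/Z$. Group $(-v,d=\mathbf 0)$ produces $x_v^{\rm common}$ with probability at least $1/Z$. A head treats the two images identically, so its errors on these groups sum to at least $1/Z\ge1-2\eta$. ∎

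**Proof of Proposition 5.2.** Let $a=(1-p)/p$ and

$$A(\xi)=\Big(\frac{\xi-a}{1-a\xi},\ 1\Big).$$

Its entries have modulus one on the circle, $A(0)\cdot(1,a)=0$, and $A(a)=(0,1)$. The maximum principle applied to $A(\xi)^{\otimes m}\cdot w$, as in Lemma B.2, gives

$$|w(\mathbf 1)|\le a^{m-k}\|w\|_1\qquad(w\in V_k).$$

Hahn–Banach now supplies $\nu$ with $\|\nu\|_\infty\le\eta^2$ and $w(\mathbf 1)=\nu\cdot w$ on $V_k$. Use the same construction with this $\nu$. Its validity and part 3 require only $|\nu(d)|\le\eta^2$. The classifier from part 1 has error at most $\eta+\|\nu\|_\infty/\eta\le2\eta$ on each group. ∎
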